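# Tight bounds on the number of distance calculations for phylogenetic reconstruction from short sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, how many pairwise distances must be calculated to reconstruct a phylogeny from short sequences. The data are $k$ Cavender–Farris sites on $n$ taxa, seen only through Hamming distance queries. Suppose that the edge lengths are multiples of a constant and lie in a fixed interval $[f,g]$, with $0<f\le g<\frac14\ln 2$. For suitable constants $C,c>0$ and $C\log n\le k\le n^c$, the number of queries needed is
$$\Theta\big(n\cdot\min\{k/\log k,\ \log n\}\big).$$
The lower bound holds for adaptive randomized algorithms, on every tree shape with randomly labelled leaves. We also show that the distances to $O(\log n)$ random taxa suffice to find the tree in $O(n^{e^{4g}+\epsilon})$ time, which is sub-quadratic. Thus the sub-quadratic reconstruction of Brown and Truszkowski can be achieved by a purely distance-based algorithm.

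## 1 Introduction

Distance methods are the usual choice for very large phylogenies, and calculating the distance matrix is their first bottleneck. Brown and Truszkowski [6] showed that a tree with short enough edges can be reconstructed from $O(\log n)$ sites in sub-quadratic time, by hashing the sequences. They regard access to the sequences as essential. Citing King, Zhang and Zhou [13], they state that an algorithm which learns about short sequences only by calculating distances needs $\Omega(n^2\log\log n/\log n)$ time.

Here, we ask how far this access can be reduced. We work in the model of [6]: two states, and discretized edge lengths between constants $f>0$ and $g<\frac14\ln2$. The sequence length satisfies $C\log n\le k\le n^c$. We show that the sequences are not needed at all, and that $\Theta(n\min\{k/\log k,\log n\})$ Hamming distances are necessary and sufficient. For $k=\Theta(\log n)$ this is $\Theta(n\log n/\log\log n)$, and it is attained in sub-quadratic time. Once $k\ge\log n\log\log n$ it is $\Theta(n\log n)$. Longer sequences therefore require *more* queries, although each answer is more accurate and contains more bits. The standard counting argument gives only $\Omega(n\log n/\log k)$, which moves in the opposite direction.

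Three observations drive the proofs. First, the distance between two unrelated taxa is useless as an estimate of their separation, but it is a random projection of one sequence onto the other. A logarithmic number of such projections is enough for ancestral reconstruction and for hashing. Second, the projections are exact integers, so $O(k/\log k)$ of them identify an entire sequence, as in coin weighing. Third, the low-order bits of the answers are of little use until their number is a constant fraction of $k$. Before that point, locating a taxon costs $\Omega(\log n)$ queries. Proving this last statement for adaptive algorithms is the main work of the paper.

## 2 Related work

### 2.1 Algorithms with guarantees, and lower bounds

With exact tree distances, $O(n\log n)$ queries suffice [11], and this is optimal [13], even for randomized algorithms [3]. For $k=\Theta(\log n)$, our bound shows that noisy distances can be cheaper than exact ones.

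With estimated distances, the methods descending from Erdős *et al.* [10] discard the long distances as unreliable. King *et al.* [13] prove near-quadratic lower bounds in oracle models that abstract such techniques. We do not contradict their theorems, since our queries return the actual Hamming distances, whose errors are strongly dependent. What fails is the extension of their bound to every algorithm that only calculates distances.

Daskalakis, Mossel and Roch [7] and Mihaescu, Hill and Rao [15] reconstruct trees with $g<\frac14\ln2$ from $O(\log n)$ sites by inferring ancestral sequences. Roch [20] showed that the full distance matrix suffices, by relating averages of its entries to linear ancestral estimators. That is the closest earlier work to our algorithm, and we use the same kind of estimator.

### 2.2 Heuristics

FastTree [18] avoids the full matrix by working with sequence profiles. The mBed method [4] represents each sequence by its distances to a few reference sequences, and builds a guide tree from these vectors. Neither has a reconstruction guarantee. Our algorithm shows that a representation of the second kind can retain enough information to find the tree exactly.

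## 3 Preliminaries

### 3.1 Phylogenetic trees

A phylogeny $T$ is an unrooted tree with $n$ leaves, internal nodes of degree 3, and edge lengths $\ell(e)$. We always assume $\ell(e)\ge f$ for a constant $f>0$. Let $d$ be the path metric, and write $\theta_{uv}=e^{-2d(u,v)}$.

A Cavender–Farris character $\sigma$ gives one node a uniform sign, and changes sign along each edge independently with probability $\frac12(1-e^{-2\ell(e)})$. Thus $\mathbb E[\sigma_u\sigma_v]=\theta_{uv}$. Taking $k$ independent characters gives each node $v$ a sequence $x_v\in\{\pm1\}^k$.

We call $T$ *admissible* if its edge lengths are multiples of $\Delta$ and lie in $[f,g]$. Here $\Delta>0$, $f$ and $g<\frac14\ln2$ are known constants. This is the setting of [6].

"With high probability" means with probability $1-o(1)$ as $n\to\infty$, uniformly over the trees and values of $k$ considered. Running times count real arithmetic, sampling and dictionary operations at unit cost.

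### 3.2 Distance queries

A *query* names two taxa $a,b$ and returns the Hamming distance between their sequences, or equivalently $\langle x_a,x_b\rangle$. Put
$$q(n,k)=\min\{k/\ln k,\ \ln n\}.$$

**Theorem 1.** *For every $f>0$ there is $c>0$ with the following property. Let $\ln n\le k\le n^c$, let $T$ be any phylogeny with edge lengths at least $f$, and assign the names of the taxa to its leaves uniformly at random. Any adaptive randomized algorithm making at most $c\,n\,q(n,k)$ queries finds the labelled topology with probability $o(1)$. This holds even if it is given the unlabelled tree, the edge lengths and the sequences at all internal nodes.*

**Theorem 2.** *Fix $f,g,\Delta$ as above and $\epsilon>0$. There are $C,c>0$ such that, for $C\ln n\le k\le n^c$, every admissible phylogeny can be reconstructed with high probability in each of the following ways.*

*(a) From $O(n\log n)$ non-adaptive queries, in time $O(n^{e^{4g}+\epsilon})$.*

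*(b) From $O(nk/\log k)$ queries. If $k=O(\log n)$, the time is again $O(n^{e^{4g}+\epsilon})$.*

*(c) From $O(nk)$ weaker queries, in time $O(nk^3+n^{e^{4g}+\epsilon})$. A weaker query returns only $\hat d=-\frac12\ln(1-2\hat p)$, where $\hat p$ is the fraction of differing sites and $\hat d=\infty$ when $\hat p\ge\frac12$.*

Theorem 1 and parts (a) and (b) show that the query complexity is $\Theta(n\,q(n,k))$. Note that $e^{4g}<2$.

### 3.3 Random taxa

**Lemma 1.** *Let $\eta=\min\{1/10,f/4\}$ and $k,M\le n^\eta$. Choose $M$ distinct leaves at random. With high probability, no two of them share a neighbour. The joint law of their sequences is within $o(1)$, in total variation, of that of $M$ independent uniform vectors. The same holds for the sequences at their $M$ neighbours.*

*Proof.* At most $\sqrt n$ nodes lie within $\frac12\log_2n$ edges of a given leaf. With probability $1-O(M^2/\sqrt n)$, the chosen leaves are therefore pairwise more than that many edges apart.

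Generate each site by keeping each edge $e$ with probability $e^{-2\ell(e)}$ and giving the components independent uniform signs. Two chosen leaves, or their neighbours, then share a component with probability $O(n^{-f})$. This happens for some pair at some site with probability $O(kM^2n^{-f})=o(1)$. Conditioned on its not happening, the sequences are independent and uniform. ∎

### 3.4 Locality-sensitive hashing

We use spherical hashing [2]. Fix a threshold $t$, draw independent standard Gaussian vectors $g_1,g_2,\dots$ in $\mathbb R^m$, and map a unit vector $y$ to the first $i$ with $\langle g_i,y\rangle\ge t$. For constant $t$, this takes expected time $O(m)$.

Two unit vectors with inner product $\alpha$ collide with probability $\Pr[\text{both pass}]/\Pr[\text{at least one passes}]$. This is increasing in $\alpha$, and for fixed $\alpha\in(0,1)$ it equals $\exp\big(-\frac{t^2}{2}(\frac{1-\alpha}{1+\alpha}+o(1))\big)$ as $t\to\infty$. Concatenation and repetition [12] give the following standard statement.

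**Theorem 3 ([2, 12]).** *Fix $0<\beta<\alpha<1$ and $\rho>\frac{(1-\alpha)(1+\beta)}{(1+\alpha)(1-\beta)}$. There is a random family of $O(n^\rho)$ hash tables for unit vectors in $\mathbb R^m$, with keys computable in expected time $O(m\log n)$, with two properties. A pair with inner product at least $\alpha$ collides in some table with probability at least $1-n^{-3}$. A pair with inner product at most $\beta$ collides in any given table with probability at most $1/n$.*

### 3.5 Anti-concentration

**Theorem 4 (Rao and Yehudayoff [19, Theorem 1]).** *For all $\beta,\delta>0$ there is $C$ such that the following holds. If $Y$ is uniform on a set $B\subseteq\{\pm1\}^d$ of size $2^{\beta d}$, then all but $2^{(1-\beta+\delta)d}$ vectors $z\in\{\pm1\}^d$ satisfy $\max_s\Pr[\langle z,Y\rangle=s]\le C/\sqrt d$.*

We use it in the following form. For fixed $\kappa\in(0,1)$ and large $d$, if $|B|\ge2^{(1-\kappa)d}$, then all but $2^{4\kappa d}$ vectors $z$ satisfy
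$$\max_s\Pr[\langle z,Y\rangle=s]\le C_\kappa/\sqrt d.\tag{1}$$
To see this, cover $B$ by at most $2|B|2^{-(1-\kappa)d}\le2^{\kappa d+1}$ subsets of size $2^{(1-\kappa)d}$, and apply the theorem to each with $\delta=\kappa$.

### 3.6 Ancestral states

Let $T$ be admissible. Put $\theta=e^{-2g}$, so that $2\theta^2>1$, and let $\nu=\theta^2/(2\theta^2-1)\ge1$.

Subdivide the edges into pieces of length $\Delta$, and call the resulting nodes *points*. Characters extend to the points. There are $O(n)$ points, and a ball of bounded radius contains $O(1)$ of them. A *direction* at a point is one of the pieces incident to it.

We define *forks* recursively. A fork $U$ has a root point $u$, a set of directions at $u$ that it *uses*, and an estimator $L_U$ of $\sigma_u$. We denote the root of a fork by the corresponding lower-case letter.

- A leaf $a$ is a fork with root $a$ and estimator $\sigma_a$. It uses no direction.
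- Forks $U,V$ *face each other* if $u\ne v$ and neither uses the direction leading to the root of the other. In that case, let $w$ be any point strictly between $u$ and $v$ and within distance $g$ of both. There is then a fork $W$ with root $w$ and *children* $U,V$. It uses the directions towards $u$ and $v$, and
$$L_W=\tfrac12\big(L_U/\theta_{wu}+L_V/\theta_{wv}\big).\tag{2}$$

By induction, all proper descendants of a fork lie in the directions that it uses. Hence the path from $w$ to any leaf of $U$ passes through $u$. By the Markov property, the two terms in (2) are independent given $\sigma_w$, and $\mathbb E[L_W\mid\sigma_w]=\sigma_w$.

Two forks are *equivalent* if they have the same root and use the same directions. Write $K(U,V)=\mathbb E[L_UL_V]$. Moment bounds like those in (i) below are due to Peres and Roch [17, 20].

**Lemma 2.** *For all forks $U,V$:*

*(i) $K(U,U)\le\nu$, and $\mathbb E\,e^{tL_U}\le e^{\nu t^2}$ for all real $t$.*

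*(ii) $K(U,V)\ge\theta_{uv}$. Equality holds if every path from a leaf of $U$ to a leaf of $V$ passes through $u$ and then $v$.*

*(iii) For every $\xi>0$ there is $D=D(\xi,g)$ such that $d(u,v)\ge D$ implies $K(U,V)\le\xi$.*

*Proof.* (i) By (2) and induction, $K(W,W)\le\nu/(2\theta^2)+\frac12=\nu$.

Next, put $b=2\nu-1=1/(2\theta^2-1)$. We claim that $\mathbb E[e^{tL_W}\mid\sigma_w]\le e^{t\sigma_w+bt^2/2}$, which is clear for leaves. The claim for a child $U$, followed by Hoeffding's lemma for $\sigma_u$ given $\sigma_w$, gives
$$\mathbb E\big[e^{tL_U/(2\theta_{wu})}\mid\sigma_w\big]\le\exp\Big(\frac{t\sigma_w}{2}+\frac{(b+1)t^2}{8\theta^2}\Big).$$
Multiplying the bounds for the two children proves the claim, because $(b+1)/(2\theta^2)=b$. Averaging over $\sigma_w$ finishes (i).

(ii) Unfolding (2) gives $L_U=\sum_a\pi_a\sigma_a/\theta_{ua}$ for a probability vector $\pi$ on the leaves of $U$. So $K(U,V)$ is an average of the ratios $\theta_{ab}/(\theta_{ua}\theta_{vb})$. Both statements follow from the triangle inequality.

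(iii) Define $L_U^h$ by unfolding (2) for $h$ generations and replacing the estimator of each fork of generation $h$ by the true state at its root. The difference $L_U-L_U^h$ is a sum of at most $2^h$ uncorrelated errors. Each has second moment at most $\nu$ and coefficient at most $(2\theta)^{-h}$. Thus
$$\mathbb E(L_U-L_U^h)^2\le\nu(2\theta^2)^{-h}.$$
By Cauchy–Schwarz, there is $h=h(\xi,g)$ with $K(U,V)\le\mathbb E[L_U^hL_V^h]+\xi/2$.

Now $L_U^h$ is a nonnegative combination, of total weight at most $\theta^{-h}$, of states within distance $hg$ of $u$. Hence $\mathbb E[L_U^hL_V^h]\le\theta^{-4h}\theta_{uv}$, which is at most $\xi/2$ when $d(u,v)$ is large. ∎

## 4 The algorithm

The algorithm collects one fork from each equivalence class that it can reach. Stored forks may overlap, and their roots need not be nodes of $T$. This spares us from ever undoing a join.

> **Algorithm 1.** Reconstruct
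>
> 1. Put the $n$ leaves in a queue. No fork is stored yet.
> 2. While the queue is not empty:
>    - Remove its first fork $U$. List all stored forks $V$ with $d(u,v)\le2g$, in order of storage, together with these distances.
>    - If one of them is equivalent to $U$, discard $U$.
>    - Otherwise store $U$. For each listed $V$ that faces $U$, append all forks with children $U,V$ to the queue.
> 3. Keep the leaves, and the points that are roots of three stored forks. Return a minimum spanning tree of these points, using the listed distances.

We first analyse the *ideal run*, in which all lists and tests are correct. Let $\mathcal F$ be the set of forks that enter the queue in this run. It depends on the labelled tree but not on the sequences.

**Lemma 3.** *The ideal run returns $T$, and $|\mathcal F|=O(n)$.*

*Proof.* At most three forks are stored at each point. Hence $O(n)$ forks are stored, every list has length $O(1)$, and each stored fork adds $O(1)$ forks to the queue.

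We claim that for any two adjacent nodes $u,w$ of $T$, some stored fork has root $u$ and does not use the direction towards $w$. We use induction on the number of leaves on $u$'s side of the edge. The claim is clear if $u$ is a leaf.

Otherwise, let $u_1,u_2$ be the other neighbours of $u$. By induction, forks that avoid the direction towards $u$ are stored at $u_1$ and at $u_2$. They face each other at distance at most $2g$. When the later one is stored, the required fork at $u$ enters the queue, and it or an equivalent fork is stored.

So every internal node of $T$ is the root of three stored forks, while any other point is the root of at most one. Step 3 keeps exactly the nodes of $T$. All edges of $T$ have been listed, and any other listed pair is further apart than the ends of each edge on the path between them. The minimum spanning tree is therefore $T$. ∎

It remains to carry out the ideal run from distance queries.

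### 4.1 Comparing two forks

Overlapping forks have dependent errors. As in [7], we remove the dependence by passing to their children.

**Lemma 4.** *There is $\xi_0=\xi_0(g,\Delta)>0$ such that the following holds. Suppose that $K$ is known on $\mathcal F\times\mathcal F$ with additive error at most $\xi_0$. For $U,V\in\mathcal F$, we can decide from $O(1)$ of these values whether $d(u,v)\le2g$. If so, we can also compute $d(u,v)$, and decide whether $U,V$ are equivalent and whether they face each other.*

*Proof.* Let $U'$ range over the children of $U$, with $U'=U$ if $U$ is a leaf, and define $V'$ likewise. Then
$$\theta_{uv}=\min_{U',V'}\frac{K(U',V')}{\theta_{uu'}\theta_{vv'}}.\tag{3}$$
Indeed, every term is at least $\theta_{uv}$, by Lemma 2(ii) and the triangle inequality. If $u\neq v$, equality holds when $U'$ is not in the direction of $v$ and $V'$ is not in the direction of $u$. If $u=v$ is not a leaf, it holds when $U'$ and $V'$ lie in different directions. Such choices exist, and the case of two equal leaves is trivial.

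The denominators in (3) are known and at least $\theta^2$, and distances between points are multiples of $\Delta$. For small $\xi_0$, we can therefore recognize every distance of at most $3g$ between roots and compute it exactly.

When $u\ne v$, a child $U'$ lies in the direction of $v$ exactly when $d(u',v)<d(u',u)+d(u,v)$. When $u=v$, children $U',V'$ lie in the same direction exactly when $d(u',v')<d(u',u)+d(u,v')$. These tests involve only distances of at most $3g$. ∎

### 4.2 Sketches from landmarks

Choose $m=\lceil C\ln n\rceil$ *landmarks* $a_1,\dots,a_m$ independently and uniformly among the taxa, and query every taxon against every landmark. These are the only queries in Theorem 2(a).

For a fork $U$, let $y_U\in\mathbb R^k$ list the values of $L_U/\sqrt k$ at the $k$ sites. The *sketch* of $U$ is
$$s(U)=\big(\langle x_{a_j},y_U\rangle\big)_{j\le m}.$$
The queries give the sketches of the leaves. Since (2) is linear, every other sketch is computed from those of the children in $O(m)$ time.

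If the landmarks were independent random sign vectors, this would be a standard random projection [1]. They are in fact correlated with the data, and we control the effect by clipping. Let $\phi$ clip a real number to $[-B,B]$, and define
$$\hat K(U,V)=\frac1m\sum_{j\le m}\phi(s(U)_j)\,\phi(s(V)_j).$$

**Lemma 5.** *For every $\xi\in(0,1)$ there are constants $B,C$ such that, if $C\ln n\le k\le n^{\eta/2}$, then with high probability $|\hat K(U,V)-K(U,V)|\le\xi$ for all $U,V\in\mathcal F$.*

*Proof.* We make four approximations, each with error at most $\xi/4$.

First, $L_UL_V$ is sub-exponential by Lemma 2(i). For large $C$, Bernstein's inequality and a union bound show that with high probability $\langle y_U,y_V\rangle$ is within $\xi/4$ of $K(U,V)$ for all $O(n^2)$ pairs. In particular, every $y_U$ lies in the ball $\mathcal B$ of radius $\sqrt{\nu+1}$.

Second, for $y,y'\in\mathcal B$ put $F_{y,y'}(z)=\phi(\langle z,y\rangle)\phi(\langle z,y'\rangle)$. For uniform $z\in\{\pm1\}^k$, we have $\mathbb E\langle z,y\rangle\langle z,y'\rangle=\langle y,y'\rangle$ and $\mathbb E\langle z,y\rangle^4\le3\|y\|^4$. So $\mathbb EF_{y,y'}(z)$ is within $\xi/4$ of $\langle y,y'\rangle$ if $B=B(\xi,\nu)$ is large.

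Third, for a set $A$ of leaves define
$$\mathrm{err}(A)=\sup_{y,y'\in\mathcal B}\Big|\frac1{|A|}\sum_{a\in A}F_{y,y'}(x_a)-\mathbb EF_{y,y'}(z)\Big|\le2B^2.$$
Let $A$ be a random set of $k^2$ leaves. By Lemma 1, we may treat their sequences as independent and uniform. The ball $\mathcal B$ has a $1/k$-net of size $e^{O(k\ln k)}$, and moving $y,y'$ to the net changes $F_{y,y'}$ by at most $2B/\sqrt k$. For each pair of net points, Hoeffding's inequality bounds the probability of a deviation of $k^{-1/4}$ by $e^{-\Omega(k^{3/2})}$. Hence $\mathbb E\,\mathrm{err}(A)=o(1)$.

By convexity, the error of the set of all leaves is at most the average of $\mathrm{err}(A)$ over the choice of $A$. By Markov's inequality, it is at most $\xi/4$ with high probability.

Fourth, condition on all the sequences. Then $\hat K(U,V)$ is the mean of $F_{y_U,y_V}$ over $m$ independent uniform leaves. For large $C$, Hoeffding's inequality puts it within $\xi/4$ of the mean over all leaves, except with probability $n^{-3}$. ∎

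### 4.3 Runtime analysis

*Proof of Theorem 2(a).* Take $\xi\le\xi_0$ small, and assume the conclusion of Lemma 5. Hash each fork by its clipped sketch, scaled to unit length. By Lemma 2, two of these unit vectors have inner product

- at least $\alpha=(\theta^2-\xi)/(\nu+\xi)$ if the roots are within distance $2g$;
- at most $\beta=2\xi/(1-\xi)$ if the roots are at distance at least $D(\xi,g)$.

Keep the stored forks in the tables of Theorem 3. To produce the list for $U$, apply Lemma 4 to each stored fork that collides with $U$.

The hash functions are independent of the sketches of $\mathcal F$. With high probability, every pair in $\mathcal F$ at distance at most $2g$ therefore collides, and the actual run coincides with the ideal run.

In that run, only $O(1)$ stored forks are within distance $D$ of $U$, and the others contribute $O(1)$ expected collisions per table. The expected time is $n^{1+\rho}\operatorname{polylog}n$. As $\xi\to0$, we have $\alpha\to2\theta^2-1$ and $\beta\to0$. So $1+\rho$ can be taken arbitrarily close to
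$$1+\frac{2-2\theta^2}{2\theta^2}=\theta^{-2}=e^{4g}.$$
Choose $1+\rho\le e^{4g}+\epsilon/2$, and stop the algorithm after $n^{e^{4g}+\epsilon}$ steps. By Markov's inequality, this adds $o(1)$ to the failure probability. ∎

**Table 1.** Exponent of $n$ in the running time, for maximum mutation probability $p_g=\frac12(1-e^{-2g})$. Our values are rounded up.

| $p_g$ | 0.01 | 0.02 | 0.05 | 0.075 | 0.10 |
|---|---|---|---|---|---|
| Using the sequences [6] | 1.10 | 1.19 | 1.47 | 1.67 | 1.85 |
| Using only distances | 1.05 | 1.09 | 1.24 | 1.39 | 1.57 |

### 4.4 Fewer queries for very short sequences

For Theorem 2(b), we recover the sequences themselves, up to a common permutation of the sites and changes of sign at individual sites. These symmetries preserve distances, so the queries of part (a) can then be answered without the oracle.

The first step recovers a few sequences. The method is that of van der Veen and Paulraj [21]; see also Kueng and Tropp [14].

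**Lemma 6.** *Let $z_1,\dots,z_{k^3}$ be independent and uniform in $\{\pm1\}^k$. With probability $1-o(1)$ as $k\to\infty$, they can be computed from their inner products, up to the above symmetries, in time polynomial in $k$.*

*Proof.* A nonzero multilinear polynomial of degree at most 2 is nonzero on at least a quarter of the cube. Consider the space of such polynomials that vanish at $z_1,\dots,z_i$. Its dimension is initially at most $k^2$, and while positive it drops with probability at least $1/4$ at each step. With probability $1-o(1)$ it reaches zero, which we now assume.

In particular, the $z_i$ span $\mathbb R^k$. Select $k$ of them with nonsingular Gram matrix $G=ZZ^{\mathsf T}$, where the unknown matrix $Z$ has them as rows. The vectors $r_i=Zz_i$ are known.

Solve the linear system for all symmetric matrices $S$ such that $r_i^{\mathsf T}Sr_i$ does not depend on $i$. By our assumption, these are exactly the $S$ for which $Z^{\mathsf T}SZ$ is diagonal. The products $GS$ thus form the space $\{ZDZ^{-1}:D\text{ diagonal}\}$.

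The common eigenvectors of a basis of this space are the columns of $Z$, up to order and scale. All eigenvalues are rational, so they can be found exactly in polynomial time. Scale the columns to have entries $\pm1$, and put $z_i=Z^{-1}r_i$. ∎

After this, any further sequence can be read with $k$ queries. To do better, we use the coin-weighing argument of Erdős and Rényi [9].

**Lemma 7.** *Let $A$ be a matrix with $\lceil5k/\ln k\rceil$ rows and at most $k$ columns. Suppose that its entries are independent, each a sum of $r\ge1$ independent uniform signs. With probability $1-o(1)$, the map $x\mapsto Ax$ is injective on sign vectors.*

*Proof.* A vector with entries in $\{0,\pm1\}$ and support of size $s\ge1$ is orthogonal to a row with probability at most $\min\{\frac12,s^{-1/2}\}$. Treat $s\le\sqrt k$ and $s>\sqrt k$ separately. The expected number of such vectors in the kernel is at most
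$$(2k+1)^{\sqrt k}\,2^{-5k/\ln k}+3^ke^{-5k/4}=o(1).\qquad∎$$

*Proof of Theorem 2(b).* For small $c$, Lemma 1 lets us treat the sequences of all the random taxa below as independent and uniform. Apply Lemma 6 to $k^3$ random taxa. Read the sequences of $\lceil5k/\ln k\rceil$ more, and query every taxon against these. By Lemma 7, the answers determine every sequence. This takes $O(nk/\log k)+\operatorname{poly}(k)=O(nk/\log k)$ queries.

Decoding by exhaustive search is slow. When $k=O(\log n)$, we avoid it with the pairing technique of Blum, Kalai and Wasserman [5]. Read a fresh pool of $N=\lfloor n^{\eta/2}\rfloor$ random taxa, at a cost of $Nk=o(n)$ queries. Split the sites into $O(1)$ blocks of size at most $\frac12\log_2n$. For each block $I$, we build combinations of pool sequences that vanish outside $I$.

At stage $t=0,1,\dots$ we hold at least $N/3^t$ vectors. Each is a signed sum of $2^t$ pool sequences, and no pool sequence is used twice. Consider the next $\lfloor(\log_2N)/(2t+2)\rfloor$ sites outside $I$, or all that remain. Each entry takes at most $2^{t+1}$ values, so at most $\sqrt N$ patterns occur on these sites. Pair up vectors with equal patterns, replace each pair by its difference, and drop the at most $\sqrt N$ unpaired vectors. For bounded $t$ and large $n$, at least $N/3^{t+1}$ vectors remain, and they vanish on all the sites treated so far.

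The harmonic series diverges and $k=O(\log N)$. So all sites outside $I$ have been treated after a constant number $t_0$ of stages. The pairing never looked at $I$, so the entries there are independent sums of $2^{t_0}$ uniform signs.

Keep $\lceil5k/\ln k\rceil$ of the final vectors. The inner product of a taxon with one of them costs $2^{t_0}=O(1)$ queries. By Lemma 7, these products determine the taxon's sequence on $I$, and a table with $2^{|I|}\le\sqrt n$ entries decodes it. We obtain all sequences from $O(nk/\log k)$ queries in $n\operatorname{polylog}n$ time, and then run part (a). ∎

Part (c) is proved in the Appendix.

## 5 The lower bound

In this section we assume only that the edge lengths are at least $f$. Every mutation probability then lies in $[p_0,\frac12]$, where $p_0=\frac12(1-e^{-2f})$. Put
$$p_1=p_0e^{-2},\qquad\delta=\eta/30,\qquad M=\lfloor n^\eta\rfloor,\qquad m=\lfloor\varepsilon\,q(n,k)\rfloor.$$
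Here $\varepsilon\in(0,\eta/7]$ is a sufficiently small constant depending only on $f$, and $\ln n\le k\le n^\varepsilon$. We show that $nm/8$ queries do not suffice.

An answer typically ranges over about $\sqrt k$ values. We prove that nearly all of this uncertainty would remain if the position of the taxon were known, because the mutations on its pendant edge account for it. Little information is then left for the position.

### 5.1 No sequence of answers is too likely

The algorithm chooses its queries, and Section 4.4 shows that it can find taxa whose sequences are linearly related. We therefore need a bound that holds for all tuples of taxa at once.

Call a product measure on $\{\pm1\}^k$ *spread* if at least $k/2$ of its coordinates take each sign with probability at least $p_1$.

**Lemma 8.** *With high probability, the leaf sequences have the following property. For every $t\le m$, all distinct leaves $a_1,\dots,a_t$, all integers $s_1,\dots,s_t$ and every spread measure $\mu$,*
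$$\mu\{x:\langle x_{a_i},x\rangle=s_i\text{ for all }i\le t\}\le n^\delta k^{-t/2}.$$

*Proof.* We first treat uniform measures on subcubes. Fix a set $F$ of $d\ge p_1k/2$ sites, the leaves $a_i$, and integers $s_i\in[-k,k]$. Let $z_i$ be the restriction of $x_{a_i}$ to $F$, and put
$$B_i=\{x\in\{\pm1\}^F:\langle z_j,x\rangle=s_j\text{ for all }j\le i\}.$$
Condition on the internal sequences. The $z_i$ are then independent, and each takes any given value with probability at most $(1-p_0)^d$.

Choose $\kappa>0$ with $2^{4\kappa}(1-p_0)<1$. Call step $i$ *bad* if
$$|B_{i-1}|\ge2^{(1-\kappa)d}\quad\text{and}\quad|B_i|>C_\kappa|B_{i-1}|/\sqrt d.$$
By (1), given $z_1,\dots,z_{i-1}$, step $i$ is bad with probability at most $(2^{4\kappa}(1-p_0))^d\le e^{-\gamma k}$, for some $\gamma=\gamma(f)>0$. So $r$ or more steps are bad with probability at most $2^me^{-\gamma kr}$.

There are at most $2^k(m+1)(n(2k+1))^m$ choices of $F$, $t$, the leaves and the integers. For large $n$, this number times $2^m$ is at most $2^kn^{2m}$. Take
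$$r=\Big\lceil\frac{k+2m\ln n}{\gamma k}\Big\rceil.$$
With probability at least $1-(2/e)^k$, every choice has fewer than $r$ bad steps. Assume this from now on.

Either some $B_{i-1}$ has density below $2^{-\kappa d}$, or all but $r$ steps shrink the set by a factor $C_\kappa/\sqrt d$. With $C_1=\max\{1,C_\kappa\sqrt{2/p_1}\}$, we get
$$2^{-d}|B_t|\le\max\big\{2^{-\kappa p_1k/2},\ C_1^m\,k^{r/2}\,k^{-t/2}\big\}.\tag{4}$$

A spread measure is a mixture of uniform measures on subcubes. To sample from it, declare each of its designated coordinates free with probability $2p_1$, sample the other coordinates from their residual laws, and give the free ones uniform signs. By the Chernoff bound, fewer than $p_1k/2$ coordinates are free with probability at most $e^{-p_1k/8}$. Fixing the coordinates that are not free only shifts the $s_i$. The probability in the lemma is thus at most $e^{-p_1k/8}$ plus the right side of (4).

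Finally, we use the definition of $m$. From $m\le\varepsilon k/\ln k$ and $k\le n^\varepsilon$,
$$k^{-t/2}\ge e^{-\varepsilon k/2}\qquad\text{and}\qquad k^{r/2}\le k^{(1+1/\gamma)/2}\,n^{\varepsilon/\gamma}=n^{O(\varepsilon)}.$$
From $m\le\varepsilon\ln n$, we have $C_1^m=n^{O(\varepsilon)}$. The implied constants depend only on $f$. For small $\varepsilon$, both exponential terms are at most $k^{-t/2}$, and the total is at most $n^\delta k^{-t/2}$. ∎

### 5.2 Few positions are visible from a small subspace

Let $P$ be a random set of $M$ leaves. For $j\in P$, let $y_j$ be the sequence at the neighbour of $j$. Write $\Pi_H$ for the orthogonal projection onto a subspace $H$ of $\mathbb R^k$. We say that $H$ *exposes* $j$ if $\|\Pi_Hy_j\|^2>5\ln n$.

**Lemma 9.** *With high probability, every subspace of dimension at most $m$ exposes at most $M^{2/3}$ elements of $P$.*

*Proof.* By Lemma 1, we may take the $y_j$ to be independent and uniform. For fixed $H$, let $\zeta$ be a standard Gaussian vector in $H$. For uniform $y$,
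$$\mathbb E\,e^{\|\Pi_Hy\|^2/4}=\mathbb E\,e^{\langle\zeta,y\rangle/\sqrt2}\le\mathbb E\,e^{\|\zeta\|^2/4}\le2^{m/2}.$$
Hence $\Pr[\|\Pi_Hy\|^2>4\ln n]\le2^{m/2}/n\le n^{-1/2}$. By Hoeffding's inequality, more than $M^{2/3}$ of the $y_j$ exceed $4\ln n$ in this sense with probability at most $\exp(-M^{1/3})$.

Group the subspaces by rounding the entries of $\Pi_H$ down to multiples of $k^{-2}$. Within a group, $\|\Pi_Hy\|^2=y^{\mathsf T}\Pi_Hy$ varies by at most 1 for each sign vector $y$. There are at most $(2k^2+1)^{k^2}=\exp(o(M^{1/3}))$ groups, since $k\le n^{\eta/7}$. A union bound over one representative of each group finishes the proof. ∎

### 5.3 Locating one taxon

Fix $P$ and the sequences at all nodes outside $P$. Assume the conclusion of Lemma 9, and that of Lemma 8 for leaves outside $P$. Let $\mu_j$ be the law of the sequence at $j\in P$, given $y_j$. It is a product measure whose mean is $y_j$ times a number in $[0,1]$, and each coordinate takes each sign with probability at least $p_0$.

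**Lemma 10.** *Draw $J$ uniformly from $P$, and then $x$ from $\mu_J$. Any strategy that adaptively asks for at most $m$ values $\langle x_a,x\rangle$, for leaves $a\notin P$, guesses $J$ with probability at most*
$$\omega=(m+1)\,n^{7\delta}M^{-1/3}=o(1).$$

*Proof.* We may assume that the strategy is deterministic and asks about exactly $m$ distinct leaves. A *transcript* $\tau$ is a possible sequence of its first $t$ queries and answers, where $0\le t\le m$. We identify $\tau$ with the set of all $x$ that produce it.

Let $H_\tau$ be the span of the queried sequences. The projection $v_\tau=\Pi_{H_\tau}x$ is the same for all $x\in\tau$, and $\|v_\tau\|^2\le k$. Give $\tau$ the weight
$$w(\tau)=k^{-t/2}\exp(-\delta\|v_\tau\|^2/2).$$

*Step 1: the total weight is small.* Let $\tau'$ extend $\tau$ by the answer $s$ to the next query, whose sequence is $z$. Since $z\in H_{\tau'}$, we have $s-\langle z,v_\tau\rangle=\langle z,v_{\tau'}-v_\tau\rangle$. By Pythagoras and Cauchy–Schwarz,
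$$\|v_{\tau'}\|^2\ge\|v_\tau\|^2+(s-\langle z,v_\tau\rangle)^2/k.$$
Summing over the integers $s$ gives
$$\sum_{\tau'}w(\tau')\le w(\tau)\,k^{-1/2}\big(1+\sqrt{2\pi k/\delta}\big)\le\frac4{\sqrt\delta}\,w(\tau).$$
The empty transcript has weight 1, and $m\le\varepsilon\ln n$. For small $\varepsilon$, the sum over transcripts of all lengths therefore satisfies
$$\sum_\tau w(\tau)\le(m+1)(4/\sqrt\delta)^m\le(m+1)n^\delta.\tag{5}$$

*Step 2: the weight bounds the probability.* We claim that
$$\mu_j(\tau)\le n^{6\delta}w(\tau)\qquad\text{whenever }H_\tau\text{ does not expose }j.\tag{6}$$
Write $v=v_\tau$, and let $\mu$ be the product measure proportional to $\mu_j(x)e^{\delta\langle v,x\rangle}$. Since $\|\delta v\|^2\le k/4$, at least $3k/4$ coordinates have $|\delta v_i|\le1$. Under $\mu$, each of these takes each sign with probability at least $p_0e^{-2}$. So $\mu$ is spread.

On $\tau$ we have $\langle v,x\rangle=\|v\|^2$. Lemma 8 and Hoeffding's lemma now give
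$$\begin{aligned}
\mu_j(\tau)&=\mu(\tau)\,e^{-\delta\|v\|^2}\,\mathbb E_{\mu_j}e^{\delta\langle v,x\rangle}\\
&\le n^\delta k^{-t/2}\exp\big(-\delta\|v\|^2+\delta|\langle v,y_j\rangle|+\delta^2\|v\|^2/2\big).
\end{aligned}$$
Because $v\in H_\tau$ and $j$ is not exposed,
$$|\langle v,y_j\rangle|\le\tfrac14\|v\|^2+\|\Pi_{H_\tau}y_j\|^2\le\tfrac14\|v\|^2+5\ln n.$$
Together with $\delta\le\frac12$, this proves (6).

*Step 3: stopping before exposure.* We define a set $E_\tau$ of positions not exposed by $H_\tau$. If $t<m$, it consists of those that become exposed when the next queried sequence is added to $H_\tau$. This depends on the next query but not on its answer. If $t=m$, it consists of the final guess when that is not exposed, and is empty otherwise. By Lemma 9, $|E_\tau|\le M^{2/3}$.

Initially nothing is exposed. So if the guess is correct, then $J\in E_\tau$ for some prefix $\tau$ of the actual transcript. By (6) and (5), this has probability at most
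$$\sum_\tau\frac1M\sum_{j\in E_\tau}\mu_j(\tau)\le M^{-1/3}n^{6\delta}\sum_\tau w(\tau)\le\omega.$$
Finally, $\omega=o(1)$ because $7\delta<\eta/3$. ∎

### 5.4 The full tree

*Proof of Theorem 1.* We may fix the algorithm's coins, and assume that it never makes more than $nm/8$ queries and never compares a taxon with itself. Let $\pi$ be the random bijection from names to leaves. For the analysis only, choose an independent random set $A$ of $M$ names, and put $P=\pi(A)$.

Call a name *light* if it occurs in at most $m$ queries. At least $3n/4$ names are light. Since $A$ is independent of the run, with high probability at least half of its names are light. Also, some query has both names in $A$ with probability only $O(mM^2/n)=o(1)$. It suffices to bound the probability of the event $\mathcal E$ that the output is correct, at least half of $A$ is light, and no query lies inside $A$.

Condition on $A$, on $\pi$ outside $A$, and on the sequences at all nodes outside $P$. With high probability, these data satisfy the assumptions of Section 5.3, and by Lemma 1 no two leaves of $P$ share a neighbour. Fix such data. What remains random is a uniform bijection $\pi:A\to P$, together with independent sequences of laws $\mu_{\pi(a)}$ for $a\in A$.

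*A correct topology determines $\pi$.* Two bijections that give the same topology differ by an automorphism of $T$ fixing all leaves outside $P$. Root $T$ at one of these fixed leaves. If the automorphism is nontrivial, a moved node closest to the root is exchanged with its sibling. All leaves below their parent are then moved, and two of these leaves share a neighbour. Both would lie in $P$, which is impossible.

We may thus regard the algorithm as guessing $\pi(a)$ for every $a\in A$. We make it give up if it attempts a query inside $A$.

*Making the positions independent.* Replace the bijection by a uniformly random map from $A$ to $P$, and draw the sequences independently from the laws $\mu_{\pi(a)}$ as before. The original experiment is the new one conditioned on the map being a bijection, which has probability $M!/M^M\ge e^{-M}$.

Fix $S\subseteq A$ of size $\lceil M/2\rceil$. We claim that, in the new experiment, all names in $S$ are light and correctly placed with probability at most $\omega^{|S|}$. This is a standard direct product argument for decision trees [16, 8].

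Each query involves at most one name of $A$. So the pairs (position, sequence) of different names in $A$ remain independent given the answers so far. For $a\in S$, let $R_a$ be the best conditional probability of guessing $\pi(a)$ using what remains of a budget of $m$ queries involving $a$. Set $R_a=0$ once that budget is exceeded.

A query changes at most one $R_a$. By optimality, it does not increase that $R_a$ in expectation. Hence $\prod_{a\in S}R_a$ is a supermartingale. It starts at a value of at most $\omega^{|S|}$ by Lemma 10. At the end, it is at least the conditional probability of the event in the claim. This proves the claim.

Summing over $S$ and returning to the original experiment, the conditional probability of $\mathcal E$ is at most
$$e^M\,2^M\,\omega^{M/2}=o(1).$$
Since $q(n,k)\to\infty$, we have $m\ge\varepsilon q(n,k)/2$ for large $n$. The theorem follows with $c=\varepsilon/16$. ∎

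## 6 Conclusions and future work

For admissible phylogenies and $C\log n\le k\le n^c$, reconstruction takes $\Theta(n\min\{k/\log k,\log n\})$ Hamming distance queries, and sub-quadratic time requires no other access to the data. Our algorithms draw their information from the long distances that most provable methods discard.

These results are asymptotic. We have not implemented the algorithms, and the constants in Section 4.4 are far too large for practical use. The landmark sketch is simple enough to test, although it relies on all distances being computed from one common alignment.

Several theoretical questions remain. Our constant $c$ is small, and for long sequences random taxa no longer look independent, so that range needs other arguments. We have not determined the exact query complexity for the weaker queries of Theorem 2(c). Finally, Theorem 1 bounds queries rather than time, and we do not claim that the exponent $e^{4g}$ is optimal.

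## A The effect of infinite distance estimates

The estimate $\hat d$ is infinite for about half of all unrelated pairs. Knowing it is equivalent to knowing $\langle x_a,x_b\rangle^+$, where $u^+=\max\{u,0\}$. We show that $O(nk)$ such queries still determine all the sequences, up to the symmetries of Section 4.4.

*Proof of Theorem 2(c).* Choose $k^3$ random *base* taxa and $k^4$ random *auxiliary* taxa, and query all pairs among them. For small $c$, Lemma 1 lets us treat their sequences as independent and uniform.

Let $x,y$ be two base sequences, at Hamming distance $h$. For an auxiliary sequence $z$, put $u=\langle z,x\rangle$ and $v=\langle z,y\rangle$. Then $(u-v)/2$ is distributed as a sum $S_h$ of $h$ uniform signs. We have
$$|u-v|=|u^+-v^+|+|(-u)^+-(-v)^+|,$$
and $z$ has the same law as $-z$. Therefore $\mathbb E|u^+-v^+|=\mathbb E|S_h|$. Moreover,
$$\mathbb E|S_{h+2}|-\mathbb E|S_h|=\Pr[S_h=0]+\Pr[S_{h+1}=0]=\Omega(k^{-1/2}).$$
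By Hoeffding's inequality, the average of $|u^+-v^+|$ over the auxiliary taxa determines $h$ among integers of the same parity, except with probability $e^{-\Omega(k)}$.

With high probability, all base pairs have $h\le2k/3$. For such a pair, $u$ and $v$ are both positive with probability $\Pr[S'_{k-h}>|S_h|]=\Omega(1)$, where $S'$ is an independent sum of signs. So some auxiliary taxon reveals both values, except with probability $e^{-\Omega(k^4)}$, and $(u-v)/2$ gives the parity of $h$. We now know all inner products between base taxa, and Lemma 6 recovers their sequences.

Query every taxon against the first $100k$ base taxa. Fix $x\in\{\pm1\}^k$ and a proper subspace $H$ of $\mathbb R^k$. A uniform $z$ lies outside $H$ with probability at least $\frac12$. By the symmetry $z\mapsto-z$, for large $k$,
$$\Pr[z\notin H,\ \langle z,x\rangle>0]\ge\tfrac12\big(\tfrac12-k^{-1/2}\big)\ge\tfrac15.$$
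Among the $100k$ base sequences, those with positive inner product with $x$ thus fail to span $\mathbb R^k$ with probability at most
$$\Pr[\mathrm{Bin}(100k,\tfrac15)<k]\le e^{-7k}.$$
By a union bound, with high probability they span for all $2^k$ choices of $x$. The finite answers for each taxon then determine its sequence by Gaussian elimination, in $O(k^3)$ time. We finish by running the algorithm of part (a). ∎
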